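# A Short Proof of the Tight Deterministic Bound for the On-Line Quota TSP in General Metric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the On-Line Quota Traveling Salesman Problem, weighted requests appear over time, and a server must collect a prescribed weight and return to the origin as early as possible. Ausiello, Demange, Laura and Paschos proved that the best deterministic competitive ratio in general metric spaces is 2, and that three requests on the real line suffice for the lower bound. We give a shorter, self-contained proof of the lower bound. It keeps their instance, dispenses with their speed constraint lemma, and consists of one stopping time and one inequality, using only requests of unit weight. Their matching algorithm is included for completeness.

## 1 Introduction

Consider a salesman who may go home as soon as he has sold a fixed amount of goods, and who is free to choose his customers. Finding his shortest tour is the Quota Traveling Salesman Problem (QTSP). It is a special case of the prize-collecting problem of Balas [4], and its approximability was studied by Awerbuch et al. [3].

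In the on-line version, OL-QTSP, customers become known while the salesman is already at work. This model was introduced for the ordinary TSP in [2] and carried over to quotas by Ausiello, Demange, Laura and Paschos [1]. Their main result [1, Theorems 1 and 2] has two parts: no deterministic algorithm has a competitive ratio below 2, even on the line with three requests, and ratio 2 is attained in general metric spaces. Yu, Liu and Bao [8] later treated further variants. For the TSP with return to the origin, lower bounds of 2 hold on rings and stars even when the number of requests is known [5]. That problem cannot supply the bound on the line, where its optimal ratio is about 1.64 [2, 6].

The upper bound in [1] is immediate, so the work lies in the lower bound. The proof given there is the only one we know for three requests on the line (we have not seen the full text of [8]). It has three steps.

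1. A separate adversary establishes a *speed constraint*: at time $t$, a $\rho$-competitive server is within distance $(\rho-1)t$ of the origin.
2. Two requests are placed at $\pm1$, and a critical moment is obtained as a zero of a function built from the distance to the nearer request. The speed constraint gives the signs of this function at the ends of its domain, and excludes one of the two positions that a zero allows.
3. A third request is placed opposite the server, and the ways of finishing are evaluated pair by pair.

We keep the requests of [1] and measure distance from the origin instead: the adversary acts when *elapsed time plus distance from the origin* reaches 2. This moment exists for every server, however fast it moves, so step 1 and all its uses disappear. Step 3 becomes the observation that a closed route is at least twice as long as the distance between any two of its points. There is also a small gain in the statement. The adversary of step 1 releases the whole quota at the origin, which with unit weights means four requests in all, whereas our proof never needs more than three.

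The ingredients are not new. Besides the instance and the mirrored third request, which are from [1], we recall a stopping time of the same kind in the lower bound of [2] for the TSP with return to the origin. Releasing a request at distance $d$ at time $2-d$ also appears in [7]. Our contribution is the simplification.

Section 2 contains the lower bound, the algorithm of [1], and an extension to other quotas and spaces. Section 3 concludes. The results of [1] on special cases, on the half-line and on polynomial time algorithms for the TSP are not treated here.

### 1.1 Statement of the problem

Let $(M,d)$ be a metric space with origin $O$, in which any two points are joined by a path whose length is their distance. An instance consists of a quota $Q>0$ and a finite sequence $\sigma$ of requests of total weight at least $Q$. Each request has a release time, a position in $M$ and a positive weight.

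A server starts in $O$ at time 0 and moves continuously with speed at most 1. It serves a request by visiting its position at or after its release time. It finishes when it is in $O$ having served total weight at least $Q$.

The on-line server OL is deterministic. It knows $Q$ and learns of each request at its release time. The optimal off-line server OPT knows $\sigma$ from the start. Following [1], we write $Z^{OL}$ and $Z^*=Z^*(\sigma)$ for their completion times. An algorithm is *$\rho$-competitive* if $Z^{OL}\le\rho Z^*$ on every instance.

## 2 General metric spaces

### 2.1 The lower bound

**Theorem 1.** *Let $M$ be the real line and $Q=2$. For every deterministic on-line algorithm there is a sequence of three requests of unit weight with $Z^*\le2$ and $Z^{OL}\ge4$. Hence no such algorithm is $\rho$-competitive with $\rho<2$.*

*Proof.* Release requests at $-1$ and $1$ before time 1, say at times $0$ and $1/2$. Let $p(s)$ be the position of OL at time $s$ if nothing else is released. The continuous function $s+|p(s)|$ is $0$ at $s=0$ and at least $2$ at $s=2$. Let $t$ be the first time it reaches $2$. By symmetry assume $p(t)=a\ge0$. Then $t+a=2$ and $a\le t$, so $a\le1\le t$. Release the third request at $-a$ at time $t$. This does not affect the motion of OL up to time $t$.

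An off-line server can go to $-1$ and straight back, passing $-a$ at time $2-a=t$. Thus $Z^*\le2$.

OL serves nothing before time $t$, since $|p(s)|=1$ implies $s\ge1$ and so $s+|p(s)|\ge2$. Its remaining route starts at $a$, ends at $0$, and visits either $-1$ or both $-a$ and $1$. It therefore contains two points at distance $1+a$. Adding the segment from $0$ to $a$ makes it a closed route, of length at least $2(1+a)$. Hence

$$Z^{OL}\;\ge\;t+2(1+a)-a\;=\;4.\qquad\square$$

### 2.2 A matching algorithm

The algorithm and its analysis are those of [1]. Let $\sigma_t$ consist of the requests released by time $t$, and put $Z^*(\sigma_t)=\infty$ if their total weight is below $Q$.

**Algorithm 1 (Wait and Go [1]).** *Stay in $O$ until the first time $t$ with $Z^*(\sigma_t)\le t$. Then follow the route of an optimal off-line solution for $\sigma_t$ at full speed.*

**Theorem 2.** *Wait and Go is 2-competitive in every space $M$ as in Section 1.1, for all weights and quotas.*

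*Proof.* A solution that finishes by time $t$ serves only requests of $\sigma_t$. So $Z^*(\sigma_t)\le t$ holds exactly when $Z^*(\sigma)\le t$, and the server leaves at time $Z^*$. Its route has length at most $Z^*$, and the requests it needs have all been released. Hence $Z^{OL}\le2Z^*$. $\square$

By Theorems 1 and 2, the best deterministic ratio is exactly 2, both on the line and over the class of all the spaces considered. This is the main result of [1].

### 2.3 Other quotas and spaces

The proof of Theorem 1 also applies whenever the origin lies in the interior of a shortest path.

**Corollary 1.** *Let $Q\ge2$ be an integer, and suppose that $M$ contains an isometric copy of $[-\lambda,\lambda]$, $\lambda>0$, with $0$ at $O$. For every deterministic on-line algorithm there is a sequence of $Q+1$ requests of unit weight with $Z^*\le2\lambda$ and $Z^{OL}\ge4\lambda$.*

*Proof.* Rescale time and distance so that $\lambda=1$. Release $Q-2$ requests in $O$ before time 1. The off-line server collects them on its return, and OL must still serve two of the three other requests.

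Identify the segment with $[-1,1]$, call its ends $A=-1$ and $B=1$, and put

$$h(x)=\tfrac12\bigl(d(x,A)-d(x,B)\bigr).$$

Then $|h(x)-h(y)|\le d(x,y)$ on $M$, and $h$ is the identity on the segment. So the image of OL under $h$ moves on the line with speed at most 1, starts and finishes at $0$, and is at a point of the segment whenever OL is. The proof of Theorem 1 uses nothing else about the motion of OL. It therefore applies to this image, with the requests and the off-line route placed on the segment. $\square$

On the line $\lambda$ can be arbitrarily large. Hence a guarantee $Z^{OL}\le\rho Z^*+b$ with $\rho<2$ is impossible there for any constant $b$.

## 3 Conclusions

The lower bound of 2 for OL-QTSP comes down to one event. At the first moment when the server can only just get home by time 2, a request at its mirror image forces it to work until time 4, while the off-line server finishes at time 2. No preliminary restriction on competitive algorithms is needed. The adversary does have to know where the server is, so the argument gives no bound for randomized algorithms against an oblivious adversary.
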